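\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Claim}{Claim}
\newcommand{\E}{\operatorname{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{The quantum advantage in random XOR games\\ under any spread question distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study 2-player XOR games whose rules are independent uniform signs and whose question distribution $p$ is fixed in advance. Let $R$ be the sum of the Euclidean norms of all rows and columns of $p$. For every $p$, the expected entangled value is at most $R$. Suppose that $p$ is spread, meaning that the largest entries of its rows and columns add up to $o(R)$. Then, with probability $1-o(1)$, the entangled value is $(1\pm o(1))R$ and its ratio to the classical value is between $\sqrt{\pi/2}=1.2533...$ and $1.3110...$, up to $o(1)$. The first constant is optimal, and the second cannot be lowered below $1.3005$.
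\end{abstract}

\section{Introduction}

Two parties who share an entangled state can coordinate their actions better than two parties who share only random bits. Non-local games measure this effect, and the best understood among them are XOR games \cite{T,Cleve}. A referee draws a pair of questions $(i,j)$ with probability $p_{ij}$ and gives one question to each player. Each player returns a sign, without communicating, and they win if the product of the two signs equals a prescribed sign $A_{ij}$. The best achievable difference between the probabilities of winning and losing is the \emph{classical value} $\Delta_{cl}$ or the \emph{entangled value} $\Delta_q$, depending on what the players share.

Ambainis, Ba\v ckurs, Balodis, Krav\v cenko, Ozols, Smotrovs and Virza \cite{ABB} asked what happens when the rules $A_{ij}$ are random. For the uniform distribution on $n\times n$ pairs of questions, they proved that almost all rules give $\Delta_q=(2\pm o(1))/\sqrt n$ and, up to $o(1)$,
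\[ 1.2011...\le \frac{\Delta_q}{\Delta_{cl}}\le 1.5638... \]
A game, however, consists of both $A$ and $p$. Does the advantage survive if $p$ is sparse, irregular or highly structured? Can a well chosen $p$ bring it close to the largest advantage of any XOR game, which is Grothendieck's constant $K_G>1.67$?

We answer both questions for all distributions in which a typical question has many likely partners. Define
\[ R=\sum_i\Big(\sum_j p_{ij}^2\Big)^{1/2}+\sum_j\Big(\sum_i p_{ij}^2\Big)^{1/2},\qquad
\theta=\frac1R\Big(\sum_i\max_j p_{ij}+\sum_j\max_i p_{ij}\Big). \]
We call a sequence of distributions \emph{spread} if $\theta\to0$. An example is the uniform distribution on the edges of any bipartite graph whose minimum degree tends to infinity, however slowly. If $p$ is fixed first and the $A_{ij}$ are then chosen as independent uniform signs, we prove the following.
\begin{itemize}
\item For every $p$, spread or not, $\E\Delta_q\le R$.
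\item For spread $p$, with probability $1-o(1)$,
\[ \Delta_q=(1\pm o(1))R,\qquad (0.7627...-o(1))R\le\Delta_{cl}\le(0.7978...+o(1))R. \]
\end{itemize}
So, for spread distributions and almost all rules,
\[ 1.2533...-o(1)\le\frac{\Delta_q}{\Delta_{cl}}\le 1.3110...+o(1). \]
There are spread distributions that attain the lower constant, and others for which the ratio exceeds $1.3005$. Thus the advantage found in \cite{ABB} is present under every spread distribution, but none of them brings it near $K_G$. Indeed, none of them improves on the uniform $n\times n$ distribution by as much as one percent.

The quantum bounds of \cite{ABB} come from the largest singular values of $A$. For general $p$ these can be misleading. Among sufficiently many disjoint $d\times d$ blocks, one will have all signs equal, and hence norm $d$ instead of about $2\sqrt d$. We therefore use no spectral estimates. For the upper bounds, we remove one pair of questions at a time and replace it by two terms that each involve a single question. For the lower bounds, we show that message passing strategies work on all weighted graphs with small weights, whatever their size and however many short cycles they have.

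\medskip
\noindent{\bf Related work.}
For general $p$, the closest result is due to Gittens and Tropp \cite{GT}. It gives $\E\Delta_{cl}\le 2R$, and so $\E\Delta_q\le 2K_GR$. This determines the order of the two values but does not separate them. The norm bounds of \cite{BBvH,BvH}, together with Lehner's formula \cite{Lehner}, can be used to get $\Delta_q\le(1+o(1))R$ if all entries of $p$ are smaller than their row and column norms by a power of the logarithm of the number of questions. Our upper bound has no error term and no such hypothesis. The semidefinite program for $\Delta_q$ has also been analysed on sparse random graphs and random lifts \cite{MS,FM,MOP,MOSW}. Those results use the randomness or the locally tree-like structure of the graph. Random correlations with orthogonally invariant distributions are studied in \cite{GLPV}.

For the uniform $n\times n$ distribution, our classical bounds do not improve on what is known from spin glass theory (see Section \ref{sec:cl}). What is new is that they hold for general distributions.

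Replacing one sign at a time follows the proof of the contraction principle \cite[Theorem 4.12]{LT}. Our strategies are instances of Montanari's incremental message passing \cite{Mon}, which El Alaoui, Montanari and Sellke \cite{AMS} carried over to locally tree-like regular graphs. The quantum instance is a form of the Gaussian wave construction \cite{CGHV,FM}. The analysis is a version of state evolution, as in \cite{BLM}.

\section{Technical preliminaries}

Let $V$ be the set of the questions of both players that are asked with positive probability, and let $N=|V|$. We view $p$ as a weighted graph on $V$. Its edges are the pairs $vw$ with $p_{vw}=p_{wv}>0$, and it has no loops. Each edge carries an independent uniform sign $A_{vw}=A_{wv}$. Sums over $vw$ count each edge once. We write
\[ r_v=\Big(\sum_w p_{vw}^2\Big)^{1/2},\qquad \mu_v=\max_w p_{vw}, \]
so that $R=\sum_v r_v$ and $\theta R=\sum_v\mu_v$. For $k\ge1$, let
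\begin{equation}\label{eq:value}
\Delta^{(k)}=\max_{u_v\in\RR^k,\ \|u_v\|\le1}\ \sum_{vw}p_{vw}A_{vw}\ip{u_v}{u_w}.
\end{equation}
The sum is affine in each $u_v$, so the maximum is attained at unit vectors. We have $\Delta_{cl}=\Delta^{(1)}$ and, by Tsirelson's theorem \cite{T}, $\Delta_q=\max_k\Delta^{(k)}$. Our bounds on (\ref{eq:value}) do not use the fact that the graph is bipartite.

It will be enough to estimate expectations, because of the following lemma.

\begin{Lemma}\label{lem:conc}
If $\Delta$ is $\Delta_{cl}$ or $\Delta_q$ and $\delta>0$, then
$\Pr[\,|\Delta-\E\Delta|\ge\delta R\,]\le2e^{-\delta^2/\theta^2}$.
\end{Lemma}

\begin{proof}
Flipping $A_{vw}$ moves $\Delta$ by at most $2p_{vw}$. Moreover,
$\sum_{vw}p_{vw}^2\le\sum_{vw}\mu_v\mu_w\le(\theta R)^2/2$.
The lemma follows from the bounded differences inequality.
\end{proof}

Asymptotic statements refer to a sequence of distributions. The sequence is \emph{spread} if $\theta\to0$. It is \emph{balanced} if $N\sum_v r_v^2/R^2\to1$, that is, if the numbers $r_v$ are nearly equal in mean square. Here are two families of examples.

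First, let $p$ be uniform on the $m$ edges of a bipartite graph with degrees $d_v$. Then
\begin{equation}\label{eq:graph}
R=\frac1m\sum_v\sqrt{d_v},\qquad \theta=\frac{N}{\sum_v\sqrt{d_v}}.
\end{equation}
So $p$ is spread exactly when the average of $\sqrt{d_v}$ tends to infinity. It is balanced if the graph is regular. The complete $n\times n$ graph has $R=2/\sqrt n$.

Second, let $p_{ij}$, for $1\le i,j\le n$, be proportional to $|y_{ij}|$, where the $y_{ij}$ are i.i.d.\ with a fixed law, are independent of $A$, and have $\E y_{ij}^2=1$. This model is suggested in \cite{ABB}, where the classical lower bound for it is left open. Before normalization, $r_v^2/n\to1$ in $L^1$ by the law of large numbers, and $\E\mu_v=o(\sqrt n)$ because the second moment is finite. Hence $\theta\to0$ and $N\sum_v r_v^2/R^2\to1$ in probability. All our results therefore apply after conditioning on $y$.

\section{Quantum upper and lower bound}

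\begin{Theorem}\label{thm:q}
For every distribution $p$, we have $\E\Delta_q\le R$. For every spread sequence of distributions, $\Delta_q=(1\pm o(1))R$ with probability $1-o(1)$.
\end{Theorem}

The second statement shows that the constant $1$ in the first is optimal.

\begin{proof}
We begin with the upper bound. For a set of edges $H$ and nonnegative numbers $s=(s_x)_{x\in V}$, let
\begin{equation}\label{eq:Q}
Q(H,s)=\max\Big[\sum_{xy\in H}p_{xy}A_{xy}\ip{u_x}{u_y}+\sum_x\sqrt{s_x}\,\ip{e_x}{u_x}\Big].
\end{equation}
The maximum is over unit vectors $u_x$ and orthonormal systems $(e_x)_{x\in V}$ in a Euclidean space of any dimension. Dimension $2N$ suffices, and by applying an isometry we may fix the system $(e_x)$ in advance.

The maximum does not increase if, in place of the vectors $\sqrt{s_x}\,e_x$, we allow any pairwise orthogonal vectors $h_x$ with $\|h_x\|^2\le s_x$. To see this, take $e_x=\pm h_x/\|h_x\|$, with the sign that makes $\ip{e_x}{u_x}\ge0$. If $h_x=0$, take $e_x$ in a new direction.

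The main step is the removal of one edge.

\begin{Lemma}\label{lem:edge}
Let $vw\in H$, and let $s'$ be obtained from $s$ by adding $p_{vw}^2$ to both $s_v$ and $s_w$. For any fixed values of the other signs,
\[ \E_{A_{vw}}Q(H,s)\le Q(H\setminus\{vw\},s'). \]
\end{Lemma}

\begin{proof}
Let $(u^+_x)$ and $(u^-_x)$ be maximizers of (\ref{eq:Q}) for $A_{vw}=1$ and $A_{vw}=-1$, with the same system $(e_x)$. Put
\[ a_x=\frac{u_x^++u_x^-}2,\qquad b_x=\frac{u_x^+-u_x^-}2,\qquad u_x=a_x\oplus b_x. \]
Then $\|u_x\|=1$, $\ip{a_x}{b_x}=0$ and
$\ip{u_x}{u_y}=\frac12\big(\ip{u_x^+}{u_y^+}+\ip{u_x^-}{u_y^-}\big)$.
Let $c$ be the component of $a_w$ orthogonal to $a_v$. Since $b_v$ is orthogonal to $a_v$,
\[ \tfrac12\big(\ip{u_v^+}{u_w^+}-\ip{u_v^-}{u_w^-}\big)=\ip{a_w}{b_v}+\ip{a_v}{b_w}=\ip{c}{b_v}+\ip{a_v}{b_w}. \]
Define
\[ h_v=\sqrt{s_v}\,e_v\oplus p_{vw}c,\qquad h_w=\sqrt{s_w}\,e_w\oplus p_{vw}a_v, \]
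and $h_x=\sqrt{s_x}\,e_x\oplus0$ for all other $x$. The identities above give
\[ \E_{A_{vw}}Q(H,s)=\sum_{xy\in H\setminus\{vw\}}p_{xy}A_{xy}\ip{u_x}{u_y}+\sum_x\ip{h_x}{u_x}. \]
The vectors $c$ and $a_v$ are orthogonal and have length at most $1$. Hence the $h_x$ are pairwise orthogonal and $\|h_x\|^2\le s'_x$. So the right hand side is at most $Q(H\setminus\{vw\},s')$.
\end{proof}

If $H$ consists of all edges, then $Q(H,0)=\Delta_q$. Removing the edges one by one, we obtain
\[ \E\Delta_q\le Q\big(\emptyset,(r_x^2)_{x\in V}\big)=\sum_x r_x=R. \]

The lower bound uses a construction that will also serve in the classical case. Let $g=(g_1,\ldots,g_L)$ be a standard Gaussian vector. A \emph{scheme} is a sequence $f=(f_1,\ldots,f_L)$ of bounded Lipschitz functions $\RR^L\to\RR$ such that
\begin{enumerate}
\item $f_t$ depends only on the first $t-1$ coordinates;
\item $f_1(g),\ldots,f_L(g)$ are orthonormal in $L^2$.
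\end{enumerate}
For $F:\RR^L\to\RR^k$ with $\|F\|_2^2=\E\|F(g)\|^2<\infty$, let
\[ \val(f,F)=\sum_{t=1}^L\big\langle \E[g_tF(g)],\ \E[f_t(g)F(g)]\big\rangle. \]
Both $(g_t)$ and $(f_t(g))$ are orthonormal systems. By the Cauchy--Schwarz and Bessel inequalities, $|\val(f,F)|\le\|F\|_2^2$ and
\begin{equation}\label{eq:cont}
|\val(f,F)-\val(f,F')|\le(\|F\|_2+\|F'\|_2)\,\|F-F'\|_2.
\end{equation}

\begin{Theorem}[Strategies from schemes]\label{thm:scheme}
Fix a scheme $f$ and a measurable map $F$ from $\RR^L$ to the closed unit ball of $\RR^k$. For every spread sequence of distributions,
\[ \E\Delta^{(k)}\ge(\val(f,F)-o(1))R. \]
\end{Theorem}

The proof is in Appendix \ref{sec:scheme}. We apply the theorem with $L=k^2$. Let $\psi$ be an odd, bounded Lipschitz function with $\E\psi(g_1)^2=1$, and let $\rho=\E[g_1\psi(g_1)]$. By truncating and rescaling the identity function, we can make $\rho$ arbitrarily close to $1$. The functions $f_1=1$ and $f_t(g)=\psi(g_{t-1})$, for $t\ge2$, form a scheme.

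With $e_1,\ldots,e_k$ now denoting the standard basis of $\RR^k$, let
\[ F_0(g)=\frac1k\sum_{t=1}^{k^2}g_t\,e_{\lceil t/k\rceil},\qquad F=\frac{F_0}{\|F_0\|}. \]
Then $\E[g_tF_0]=e_{\lceil t/k\rceil}/k$. Also, $\E[f_1F_0]=0$ and $\E[f_tF_0]=\rho\,e_{\lceil(t-1)/k\rceil}/k$ for $t\ge2$. Therefore $\val(f,F_0)=\rho(1-1/k)$. The vector $F_0(g)$ is centered Gaussian with covariance $I/k$, so $\|F_0\|_2=1$ and
\[ \|F-F_0\|_2^2=\E(\|F_0\|-1)^2\le\E(\|F_0\|^2-1)^2=\frac2k. \]
By (\ref{eq:cont}), $\val(f,F)\ge\rho(1-1/k)-2\sqrt{2/k}$, which can be made arbitrarily close to $1$. Thus $\E\Delta_q\ge(1-o(1))R$. Lemma \ref{lem:conc} with $\delta=\sqrt\theta$ completes the proof of Theorem \ref{thm:q}.
\end{proof}

\section{Classical upper and lower bound}\label{sec:cl}

The classical value is the $\ell_\infty\to\ell_1$ norm of the matrix $(p_{ij}A_{ij})$. Up to sign, it is also the ground state energy of a spin glass on the weighted graph $p$. For uniform $p$ and Gaussian entries, this spin glass is known as the bipartite Sherrington--Kirkpatrick model, or the asymmetric Little model. In the $n\times n$ case, Stojnic \cite{Stojnic} used Gaussian comparison inequalities to place the value between $P_*R$ and about $0.769R$. Here $P_*=0.7631...$ is the Parisi constant. Bates and Sohn \cite{BS} extend lower bounds of this kind to a class of models with finitely many species.

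We show that nearly the same bounds hold with no symmetry or density assumption.

\begin{Theorem}\label{thm:cl}
Let
\[ \kappa=\frac2\pi\int_0^1\frac{dx}{(1-x^2)^{1/4}}=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627... \]
For every spread sequence of distributions, with probability $1-o(1)$,
\[ (\kappa-o(1))R\le\Delta_{cl}\le\big(\sqrt{2/\pi}+o(1)\big)R. \]
If the sequence is also balanced, then $\Delta_{cl}\le0.7689R$ with probability $1-o(1)$.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:conc}, it suffices to bound $\E\Delta_{cl}$. Let $S_v=\sum_wp_{vw}\varepsilon_{v,w}$, where the $\varepsilon_{v,w}$ are independent uniform signs indexed by \emph{ordered} pairs. Both upper bounds come from the next lemma, which plays the role of the Gaussian comparisons of \cite{Stojnic} for signs on an arbitrary graph.

\begin{Lemma}\label{lem:exp}
For every $p$ and every $\lambda>0$,
\[ \E e^{\lambda\Delta_{cl}}\cdot\prod_{vw}\cosh(\lambda p_{vw})\le\prod_v\E e^{\lambda|S_v|}. \]
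\end{Lemma}

\begin{proof}
Fix an edge $vw$ and a function $\phi:\{-1,1\}^V\to\RR$. For independent uniform signs $\alpha,\varepsilon,\varepsilon'$, put
\[ X_\alpha=\max_u\,[\phi(u)+p_{vw}\alpha u_vu_w],\qquad
Y=\max_u\,[\phi(u)+p_{vw}\varepsilon u_v+p_{vw}\varepsilon'u_w]. \]
Let $u^+$ and $u^-$ be maximizers for $\alpha=1$ and $\alpha=-1$. If $u_v^+u_w^+=u_v^-u_w^-$, we can take $u^+=u^-$. Otherwise, $u^+$ and $u^-$ agree at exactly one of $v$ and $w$. In both cases they agree at some endpoint, say $u_w^+=u_w^-=c$.

Substituting $u=u^{c\varepsilon}$ in the definition of $Y$ gives $Y\ge X_{c\varepsilon}+p_{vw}c\varepsilon'$. Hence
\[ \E e^{\lambda Y}\ge\cosh(\lambda p_{vw})\,\E e^{\lambda X_\alpha}. \]
We apply this to each edge in turn, conditioning on all other signs. At the end, the maximum has become $\max_u\sum_vS_vu_v=\sum_v|S_v|$, and the $S_v$ are independent.
\end{proof}

Comparing the first order terms as $\lambda\to0$, we get $\E\Delta_{cl}\le\sum_v\E|S_v|$. The $L^1$ Berry--Esseen theorem \cite{Goldstein} says that a sum of independent centered variables $\xi_w$ with total variance $1$ is within Wasserstein distance $\sum_w\E|\xi_w|^3$ of a standard Gaussian. For $S_v/r_v$, this distance is at most $\mu_v/r_v$. Hence $\E|S_v|\le\sqrt{2/\pi}\,r_v+\mu_v$, and
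\[ \E\Delta_{cl}\le\big(\sqrt{2/\pi}+\theta\big)R. \]

Now assume that the sequence is also balanced. Let $B_v=\E e^{\lambda|S_v|}/\E e^{\lambda S_v}$, so that $1\le B_v\le2$. We have $\prod_v\E e^{\lambda S_v}=\prod_{vw}\cosh^2(\lambda p_{vw})$ and $\ln\cosh x\le x^2/2$. Jensen's inequality and Lemma \ref{lem:exp} therefore give
\begin{equation}\label{eq:bal}
\lambda\,\E\Delta_{cl}\le\frac{\lambda^2}4\sum_vr_v^2+\sum_v\ln B_v.
\end{equation}
Let $\bar r=R/N$ and $\lambda=\beta/\bar r$, for a constant $\beta>0$. The averages over $v$ of $(r_v/\bar r-1)^2$ and of $\mu_v/\bar r$ both tend to $0$. So, outside a set of $o(N)$ vertices, $r_v/\bar r\to1$ and $\mu_v/\bar r\to0$ uniformly. For these vertices, the variables $S_v/\bar r$ are uniformly sub-Gaussian and converge in law to a standard Gaussian. Thus
\[ B_v\to\frac{\E e^{\beta|g_1|}}{\E e^{\beta g_1}}=2\Phi(\beta) \]
uniformly, where $\Phi$ is the normal distribution function. From (\ref{eq:bal}),
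\[ \frac{\E\Delta_{cl}}R\le\frac\beta4+\frac{\ln(2\Phi(\beta))}\beta+o(1). \]
For $\beta=0.85$ we have $\Phi(\beta)<0.80234$, and the constant is less than $0.76889$.

For the lower bound, we use Theorem \ref{thm:scheme} with $k=1$ and
\[ F(g)=\operatorname{sign}(g_1+\cdots+g_L). \]
Let $M_t=\E[F(g)\mid g_1,\ldots,g_t]$. For $t<L$, this is a bounded Lipschitz function of $g$. The number $\E M_t^2$ is the expected product of the signs of two Gaussians with correlation $t/L$, which is $\frac2\pi\arcsin\frac tL$. Hence
\[ \sigma_t^2:=\E(M_t-M_{t-1})^2=\frac2\pi\Big(\arcsin\frac tL-\arcsin\frac{t-1}L\Big)
\ge\frac2{\pi L}\Big(1-\frac{(t-1)^2}{L^2}\Big)^{-1/2}. \]
Martingale increments are centered and orthogonal. So the functions
\[ f_1=1,\qquad f_{t+1}=\frac{M_t-M_{t-1}}{\sigma_t}\quad(1\le t<L) \]
form a scheme. We have $\E[f_1F]=0$ and $\E[f_{t+1}F]=\sigma_t$. By symmetry, $\E[g_tF]=\sqrt{2/(\pi L)}$ for all $t$. Therefore
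\[ \val(f,F)=\sqrt{\frac2{\pi L}}\sum_{t=1}^{L-1}\sigma_t\ge\frac2{\pi L}\sum_{t=0}^{L-2}\Big(1-\frac{t^2}{L^2}\Big)^{-1/4}. \]
The right hand side tends to $\kappa$ as $L\to\infty$. Thus $\E\Delta_{cl}\ge(\kappa-o(1))R$.
\end{proof}

\begin{Corollary}\label{cor:ratio}
For every spread sequence of distributions, with probability $1-o(1)$,
\[ \sqrt{\pi/2}-o(1)\le\frac{\Delta_q}{\Delta_{cl}}\le\frac1\kappa+o(1)=1.3110...+o(1). \]
If the sequence is also balanced, the ratio exceeds $1.3005$ with probability $1-o(1)$. For the uniform distribution on $n\times n'$ pairs, with $n\to\infty$ and $n'/n\to\infty$, the ratio tends to $\sqrt{\pi/2}$ in probability.
\end{Corollary}

\begin{proof}
The first two statements follow from Theorems \ref{thm:q} and \ref{thm:cl}. For the last one, (\ref{eq:graph}) shows that the distribution is spread and that $R=1/\sqrt n+1/\sqrt{n'}=(1+o(1))/\sqrt n$. Let the player with $n$ questions always answer $1$, and let the other player answer with the sign of the column sum. This gives
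\[ \E\Delta_{cl}\ge\frac1n\E\Big|\sum_{i=1}^nA_{i1}\Big|=\big(\sqrt{2/\pi}-o(1)\big)R. \]
Lemma \ref{lem:conc} and the two theorems now give the limit.
\end{proof}

Neither bound on the ratio holds for all $p$. If $p$ is supported on a forest, classical players can always win, and the ratio is $1$. If $p$ is uniform on $2\times2$ pairs, half of all rules give the CHSH game up to relabelling, and its ratio is $\sqrt2$.

It also matters that $p$ is chosen before the rules. Given a random $n\times n$ matrix $A$, let $p_{ij}$ be proportional to $1+n^{-1/4}A_{ij}$. This distribution is spread and balanced, but $p_{ij}A_{ij}$ is proportional to $A_{ij}+n^{-1/4}$. By Theorem \ref{thm:q} for uniform weights, both values of the latter matrix are $n^{7/4}\pm O(n^{3/2})$ with probability $1-o(1)$. So the ratio tends to $1$.

\section{Conclusion}

For random rules and spread questions, the entangled value is asymptotically the sum of the row and column norms of the question distribution. Over all spread sequences, the smallest limiting advantage is exactly $\sqrt{\pi/2}$, and the largest lies between $1.3005$ and $1.3111$.

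Two questions remain. We expect the largest advantage to be $1/P_*=1.3103...$, but we have not proved this. We also do not know the supremum of $\E\Delta_q/\E\Delta_{cl}$ over all distributions, spread or not. The bound $\E\Delta_q\le R$ holds in that generality, but our classical strategy depends on the central limit theorem.

\appendix
\section{Strategies from schemes}\label{sec:scheme}

\subsection{Proof overview}

This appendix proves Theorem \ref{thm:scheme}. Convolving $F$ with a narrow Gaussian keeps its values in the unit ball and changes it arbitrarily little in $\|\cdot\|_2$. By (\ref{eq:cont}), we may therefore assume that $F$ is smooth, with bounded first and second derivatives.

We first consider weighted graphs in which
\begin{equation}\label{eq:eta}
q_{vw}:=\frac{p_{vw}}{r_v}\le\eta\qquad\mbox{for all ordered pairs }v,w.
\end{equation}
The weights need not add up to $1$. Note that $\sum_wq_{vw}^2=1$ for each $v$. We write $o_\eta(1)$ for a quantity that tends to $0$ as $\eta\to0$, uniformly over all such graphs and all choices of vertices. Constants in $O(\cdot)$ may depend on $f$, $F$ and the test functions below, but not on the graph.

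For $W\subseteq V$ and $v\notin W$, write $W+v$ for $W\cup\{v\}$. The strategy is as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}
\item For $t=1,\ldots,L$, all $W\subseteq V$ and all $v\notin W$, define the $t$-th coordinate of a vector $z(v,W)\in\RR^L$ by
\[ z_t(v,W)=\sum_{w\notin W+v}q_{vw}A_{vw}\,f_t\big(z(w,W+v)\big). \]
\item Let $z(v)=z(v,\emptyset)$, and assign the vector $u_v=F(z(v))$ to $v$.
\end{enumerate}
\end{minipage}}
\end{center}

The recursion is well defined because $f_t$ uses only the first $t-1$ coordinates. By induction on $t$, the vector $z(v,W)$ does not depend on the sign of any edge that meets $W$. In particular, the coefficients $f_t(z(w,W+v))$ in step 1 do not depend on the signs at $v$.

We prove three claims. The first says that deleting one more vertex has little effect.

\begin{Claim}\label{cl:delete}
For distinct $v,x\notin W$, we have $\E\|z(v,W)-z(v,W+x)\|^2=O(\eta^2)$.
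\end{Claim}

The second says that the vectors at two vertices behave like independent Gaussians. Let $z_{\le t}$ denote the first $t$ coordinates of $z$. Let $\E_v$ denote the expectation over the signs of the edges at $v$, with all other signs fixed.

\begin{Claim}\label{cl:gauss}
Fix $t\in\{0,\ldots,L\}$, an integer $\ell$, and bounded Lipschitz functions $\phi,\chi$ on $\RR^t$. For $|W|\le\ell$ and distinct $v,w\notin W$,
\begin{align}
\E\big|\E_v\phi(z_{\le t}(v,W))-\E\phi(g_{\le t})\big|&=o_\eta(1),\label{eq:one}\\
\E\big[\phi(z_{\le t}(v,W))\,\chi(z_{\le t}(w,W))\big]&=\E\phi(g_{\le t})\,\E\chi(g_{\le t})+o_\eta(1).\label{eq:two}
\end{align}
\end{Claim}

The third computes the contribution of one edge.

\begin{Claim}\label{cl:edge}
For every edge $vw$,
\[ \E\big[A_{vw}\ip{u_v}{u_w}\big]=(q_{vw}+q_{wv})\big(\val(f,F)+o_\eta(1)\big). \]
\end{Claim}

In Section \ref{sec:reduce} we remove assumption (\ref{eq:eta}) and finish the proof.

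\subsection{Proof of Claim \ref{cl:delete}}

Let $D_t$ be the maximum of $\E(z_t(v,W)-z_t(v,W+x))^2$ over all $W$ and all distinct $v,x\notin W$. The difference inside the square equals
\[ q_{vx}A_{vx}f_t(z(x,W+v))+\sum_{w\notin W+v+x}q_{vw}A_{vw}\big[f_t(z(w,W+v))-f_t(z(w,W+v+x))\big]. \]
The coefficients of the signs at $v$ do not depend on those signs, so the terms are orthogonal. Since $f_t$ is bounded and Lipschitz and $\sum_wq_{vw}^2=1$, we get
\[ D_t=O(\eta^2+D_1+\cdots+D_{t-1}). \]
By induction, $D_t=O(\eta^2)$ for all $t\le L$.\qed

\subsection{Proof of Claim \ref{cl:gauss}}

We use induction on $t$, for all $\ell$, $\phi$ and $\chi$ at once. The case $t=0$ is trivial. Assume that the claim holds for $t-1$.

Fix all signs except those at $v$. Then $z_{\le t}(v,W)$ is a sum of independent centered vectors of lengths $O(q_{vw})$. Its covariance matrix $C$ has entries
\[ C_{ab}=\sum_{w\notin W+v}q_{vw}^2\,(f_af_b)\big(z(w,W+v)\big),\qquad a,b\le t. \]
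The function $\xi=f_af_b-\delta_{ab}$ is bounded and Lipschitz. It depends only on the first $t-1$ coordinates, and $\E\xi(g)=0$. We expand the square below and apply (\ref{eq:two}), with $t-1$ and $\ell+1$, to the off-diagonal terms:
\[ \E\Big(\sum_{w\notin W+v}q_{vw}^2\,\xi\big(z(w,W+v)\big)\Big)^2\le o_\eta(1)+O\Big(\sum_wq_{vw}^4\Big)=o_\eta(1). \]
Also, $\sum_{w\in W}q_{vw}^2\le\ell\eta^2$. Hence $\E\|C-I\|=o_\eta(1)$.

The third absolute moments of the summands of $z_{\le t}(v,W)$ add up to $O(\eta)$. By Lindeberg's replacement argument, replacing this sum by $C^{1/2}g_{\le t}$ changes the expectation of a fixed function with bounded third derivatives by $O(\eta)$. The function $\phi$ is a uniform limit of such functions, so for $\phi$ the change is $o_\eta(1)$, uniformly in the fixed signs. Replacing $C^{1/2}g_{\le t}$ by $g_{\le t}$ then changes the expectation by $O(\|C^{1/2}-I\|)=O(\|C-I\|)$. This proves (\ref{eq:one}).

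To prove (\ref{eq:two}), replace $z(w,W)$ by $z(w,W+v)$. By Claim \ref{cl:delete}, the error is $O(\eta)$. The second factor now does not depend on the signs at $v$, so the expectation equals
\[ \E\big[\,\E_v\phi(z_{\le t}(v,W))\cdot\chi(z_{\le t}(w,W+v))\big]. \]
Applying (\ref{eq:one}) first to $\phi$ and then to $\chi$ gives (\ref{eq:two}).\qed

\subsection{Proof of Claim \ref{cl:edge}}

Let $a=f(z(w,\{v\}))$ and $b=f(z(v,\{w\}))$. These are bounded vectors in $\RR^L$. By the definition of $z$, we can write
\[ z(v)=y_v+q_{vw}A_{vw}\,a,\qquad z(w)=y_w+q_{wv}A_{vw}\,b, \]
where none of $y_v,y_w,a,b$ depends on $A_{vw}$. Taylor's formula gives
\begin{align*}
\E\big[A_{vw}\ip{u_v}{u_w}\big]={}&q_{vw}\sum_t\E\ip{\partial_tF(y_v)}{a_tF(y_w)}\\
&+q_{wv}\sum_t\E\ip{b_tF(y_v)}{\partial_tF(y_w)}+O\big((q_{vw}+q_{wv})^2\big).
\end{align*}
The last term is $O(\eta)(q_{vw}+q_{wv})$.

In the first sum, we replace $y_v$, $y_w$ and $a$ by $z(v)$, $z(w)$ and $f(z(w))$. By (\ref{eq:eta}) and Claim \ref{cl:delete}, this changes the sum by $O(\eta)$. The coordinates of $\partial_tF$ and of $f_tF$ are bounded and Lipschitz. So, by (\ref{eq:two}), the sum equals
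\[ \sum_t\big\langle\E\,\partial_tF(g),\ \E[f_t(g)F(g)]\big\rangle+o_\eta(1). \]
Gaussian integration by parts gives $\E\,\partial_tF(g)=\E[g_tF(g)]$. Hence the first sum is $\val(f,F)+o_\eta(1)$. The second sum is handled in the same way.\qed

\subsection{From small weights to spread distributions}\label{sec:reduce}

Let $p$ be any distribution, and fix $\eta>0$. Call an edge $vw$ \emph{light} if $p_{vw}\le\eta\min(r_v,r_w)$, and \emph{heavy} otherwise. Put
\[ \omega_{vw}=p_{vw}^2\Big(\frac1{r_v}+\frac1{r_w}\Big),\qquad\mbox{so that}\qquad\sum_{vw}\omega_{vw}=R. \]
If $vw$ is heavy and $r_v\le r_w$, then $\mu_v>\eta r_v$ and $\omega_{vw}\le2p_{vw}^2/r_v$. Therefore
\begin{equation}\label{eq:heavy}
\sum_{vw\ \mathrm{heavy}}\omega_{vw}\le2\sum_{v:\ \mu_v>\eta r_v}r_v\le\frac{2\theta R}\eta.
\end{equation}

Let $K=\lceil\eta^{-2}\rceil$. We build an auxiliary graph on $V\times\{1,\ldots,K\}$ as follows.
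\begin{enumerate}
\item For each light edge $vw$ and each $i$, join $(v,i)$ to $(w,i)$ with weight $p_{vw}$.
\item For each heavy edge $vw$ and all $i,j$, join $(v,i)$ to $(w,j)$ with weight $p_{vw}/\sqrt K$.
\end{enumerate}
The weights at $(v,i)$ have Euclidean norm $r_v$. Since $p_{vw}\le\min(r_v,r_w)$ for every edge, the auxiliary graph satisfies (\ref{eq:eta}).

For each light edge $vw$, we give the edge from $(v,1)$ to $(w,1)$ the sign $A_{vw}$. All other edges get new independent signs. We run the strategy on the auxiliary graph and assign to the question $v$ the vector obtained at $(v,1)$.

These vectors lie in the unit ball of $\RR^k$, so they are feasible in (\ref{eq:value}). They are independent of the signs of the heavy edges of the original game, so those edges contribute $0$ in expectation. By Claim \ref{cl:edge}, a light edge contributes $\omega_{vw}(\val(f,F)+o_\eta(1))$. Using (\ref{eq:heavy}) and $|\val(f,F)|\le1$, we conclude that
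\[ \E\Delta^{(k)}\ge\Big(\val(f,F)-o_\eta(1)-\frac{2\theta}\eta\Big)R. \]
Taking $\eta=\sqrt\theta$ proves Theorem \ref{thm:scheme}.\qed

\end{document}
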